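# The Price of Error Credits: Limits of Amortized Reasoning about Randomized Data Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eris logic specifies a randomized data structure by charging error credits for each operation and letting the representation predicate save them. For deterministic running time, this banker's method proves every true amortized bound. We show that it is incomplete for errors, and determine exactly what it proves for sequential libraries that exchange integers with their clients.

The least provable price per call is the supremum of failure probability divided by expected number of calls, over adversaries that can read the library's memory. If such adversaries cause a failure within $n$ calls with probability at most $na$, the price can still be about $\sqrt{a/2}$, and this is the worst case. If the inputs determine the correct answers and calls terminate, a price below $1/(2n)$ forces the library to have as many states as a deterministic implementation needs for $n$ calls. In particular, polynomial fingerprinting has no useful specification of this form.

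We then recover completeness when the inputs determine the answers. Verifying each fixed input sequence separately is necessary and sufficient for all the bounds that clients derive from the specification to hold, provided the library's state is private. The proof uses a new model of Eris with *survival receipts*. We work in the language without arrays, but the unprovability results also hold with arrays and presampling tapes.

## 1 Introduction

A randomized data structure typically comes with a guarantee that any $n$ operations go wrong with probability at most $n\varepsilon$. The Eris logic of Aguirre et al. [1] gives such guarantees a modular form. It has a resource $↯(\varepsilon)$, read as $\varepsilon$ *error credits*, and it specifies an operation by a triple

$$\{\mathit{Rep}\ h\ d * ↯(\varepsilon)\}\ \ L\ d\ x\ \ \{(y,d').\ y \text{ is correct} * \mathit{Rep}\ (h\cdot(x,y))\ d'\}.$$

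The client pays the same price for every call. The abstract predicate $\mathit{Rep}$ may keep what a safe call does not need and spend it on a risky one.

This is the banker's method of amortized analysis. For deterministic running time the method is complete: every true amortized bound is witnessed by some assignment of saved credits [12]. Eris is also known to be complete for closed programs (see §7). It is therefore natural to ask: *if any $n$ operations fail with probability at most $n\varepsilon$, can the triple be proved at price $\varepsilon$, or at any price close to it?*

In this paper we show that it cannot in general. We measure the loss exactly and then show how clients can avoid it.

*The exact price.* Call an adversary *white-box* if it reads the library's memory between calls. The least provable price is

$$\sup_{\text{white-box }A}\ \frac{\Pr[A \text{ causes a failure}]}{\mathbb E[\text{number of calls of } A]}.$$

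The lower bound is proved in the model of Eris, so no choice of invariants, ghost state or presampling improves on it.

*Three sizes of loss.* Suppose that $n$ calls fail with probability at most $na$. The price depends on whom this bound holds against.

| The bound holds against | Least provable price |
|---|---|
| white-box adversaries using many instances of a terminating library | at most $2a/(1+a)$ |
| white-box adversaries using one instance | at most $1/(\sqrt{2/a}-1/2)$ |
| adversaries that see only the answers | can be $1/2$ or more for every $a>0$ |

The first two bounds are attained, for arbitrarily small $a$, by the lazy and eager versions of one generator. The two versions give identically distributed answers, yet their prices can be about $2^{-126}$ and $2^{-64}$.

*Randomness saves no memory.* One might hope to lower the price by changing the implementation. When the inputs determine the correct answers, a terminating library with a small provable price needs as many states as a deterministic one. For testing whether a vector of $m$ field elements is zero, this means storing $m$ elements where a fingerprint stores two.

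*Recovering completeness.* Clients may nevertheless rely on the unprovable specification. For determined answers, it suffices to verify the library on each input sequence, with the sequence known in advance. Every bound that a client derives from the specification then holds unchanged. The client may be higher-order, choose its calls adaptively, create many instances and redistribute credits in expectation.

*Contributions.* We provide:

- an exact characterization of the provable amortized specifications (Theorem 1);
- sharp bounds on the loss, and a memory lower bound (Theorems 3 and 4);
- an exact characterization of the terminating libraries that can be given to every verified client (Theorem 8);
- a sound and complete linking rule for interfaces with determined answers (Theorem 9).

All results concern sequential libraries with integer inputs and answers. The proofs have not been mechanized.

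*Outline.* §2 fixes definitions. §3 determines the price of a library, and §4 computes it in case studies. §5 treats clients. §6 contains the proofs that use the model of Eris. §7 discusses related work and §8 concludes.

## 2 Preliminaries

### 2.1 Language and Logic

We use the ML-like language of [1], in which $\mathsf{rand}\ N$ is uniform on $\{0,\dots,N\}$. Unless stated otherwise, programs contain no location literals, arrays or tapes. Locations can only be read, written and tested for equality, and functions can only be applied. Execution therefore commutes with renaming of locations and ignores unreachable cells.

Eris is a partial-correctness logic built on Iris [7]. Credits can be split, joined and discarded, and $↯(1)\vdash\mathsf{False}$. The rule HT-RAND-EXP gives

$$\{↯(\varepsilon)\}\ \mathsf{rand}\ N\ \{i.\ ↯(\mathcal E(i))\}\qquad\text{whenever } \mathcal E \text{ has mean } \varepsilon,$$

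and PRESAMPLE-EXP is its analogue for tapes. We write $\Rrightarrow$ for the update modality. An entailment is *provable* if it holds in the model of [1] for every choice of the logic's ghost names. The metalogic is classical.

### 2.2 Libraries and Amortized Specifications

A *history* is a finite list of pairs $(x,y)$ of integers, each an input and its answer. An *interface* is a nonempty prefix-closed set of *legal* histories. It is *deterministic* if, for each legal $h$ and each $x$, exactly one $y$ makes $h\cdot(x,y)$ legal. A *price* is a function $c(h,x)\ge0$.

A *library* is a closed value $L$. It is called as $L\ d\ x$ with a handle $d$. The first handle is $()$, so the first call performs any initialization. A *position* is a triple $(h,d,\sigma)$ of a legal history, a handle and a heap. The initial position is $s_0=([\,],(),\emptyset)$.

A call *succeeds* if it returns $(y,d')$ with $h\cdot(x,y)$ legal, which gives a new position. It *fails* if it gets stuck or returns anything else. The library is *terminating* if calls from reachable positions diverge with probability zero.

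We say that $\mathrm{Spec}(L,c)$ is provable if, for some Iris predicate $\mathit{Rep}$, we have $\vdash\ \Rrightarrow \mathit{Rep}\ [\,]\ ()$ and, for all legal $h$ and all $d,x$,

$$\vdash\{\mathit{Rep}\ h\ d * ↯(c(h,x))\}\ L\ d\ x\ \{\Phi_{h,x}\}.$$

Here $\Phi_{h,x}(v)$ asserts that $v=(y,d')$ with $h\cdot(x,y)$ legal, together with $\mathit{Rep}\ (h\cdot(x,y))\ d'$.

### 2.3 Adversaries

An *adversary* is a deterministic strategy, not necessarily computable, that chooses the next input or stops. It makes at least one call and boundedly many calls. Play ends at the first failure. A *white-box* adversary sees all positions so far, and a *black-box* adversary sees only the history. Its *gain* at price $c$ is

$$\Pr[\text{failure}]-\mathbb E[\text{total price of the calls made}].$$

We use three quantities, with a subscript $w$ or $b$ for the kind of adversary.

- The *index* $\kappa$ is the supremum of $\Pr[\text{failure}]/\mathbb E[\text{calls}]$.
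- The *rate* $a$ is the least number such that, for every $n$, adversaries making at most $n$ calls cause a failure with probability at most $na$.
- The *many-instance rate* $a^*$ is defined in the same way, except that the $n$ calls may be spread adaptively over independent instances.

## 3 The Price of a Library

### 3.1 Provable Specifications

**Theorem 1 (Provability).** *$\mathrm{Spec}(L,c)$ is provable if and only if no white-box adversary has positive gain at price $c$. In particular, the least provable constant price exists and equals $\kappa_w(L)$. The "only if" direction also holds for libraries with arrays, location arithmetic and tapes.*

The proof is in §6. Both directions use the amount of credit that a position must hold, which we define now.

Let $U$ map positions to $[0,1]$, and let $\rho$ be a configuration reached during a call with input $x$ after history $h$. Put

$$\mathrm{val}_U(h,x,\rho)=\Pr[\text{the call fails from }\rho]+\sum_{s}\Pr[\text{it succeeds with position } s]\,U(s),$$

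$$(BU)(h,d,\sigma)=\max\Big(0,\ \sup_x\big[\mathrm{val}_U(h,x,(L\,d\,x,\sigma))-c(h,x)\big]\Big).$$

By backward induction, $(B^k0)(s)$ is the supremum of $0$ and the gains achievable from $s$ in at most $k$ calls. Let $W=\sup_k B^k0$. Monotone convergence gives $W=BW$. The condition of Theorem 1 says that $W(s_0)=0$.

The same proof gives the known result for closed programs. Given a set $\varphi$ of integers, say that a program *goes wrong* if it gets stuck or returns a value outside $\varphi$.

**Lemma 2 (Closed programs).** *For closed $e$, the triple $\{↯(\delta)\}\ e\ \{\varphi\}$ is provable if and only if $e$ goes wrong with probability at most $\delta$.*

### 3.2 How Much Is Lost

**Theorem 3 (Index and rate).** *For either kind of adversary,*

$$a\le a^*\le\kappa\le\frac1{\sqrt{2/a}-1/2},$$

*where the last expression is $0$ if $a=0$. If the library is terminating, then also $\kappa\le 2a^*/(1+a^*)$. For white-box adversaries, both upper bounds are attained at arbitrarily small positive rates.*

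*Proof.* Clearly $a\le a^*$. Consider a many-instance adversary, and fix the samples of all instances except the $i$th. What remains either never calls instance $i$ or is an adversary against it alone. So play ends in a failure of instance $i$ with probability at most $\kappa\,\mathbb E[\text{calls to } i]$. Summing over $i$ gives $a^*\le\kappa$.

If $a=0$, no failure is possible. Otherwise, let $T\in\{1,2,\dots,\infty\}$ be a random variable with $\Pr[T\le t]\le ta$ for all $t$, and let $p=\Pr[T<\infty]$. The function $g(t)=\max(p-ta,0)$ is convex, so the trapezoid rule gives

$$\mathbb E[T;\,T<\infty]=\sum_{t\ge0}\Pr[t<T<\infty]\ \ge\ \sum_{t\ge0}g(t)\ \ge\ \frac{g(0)}2+\int_0^\infty g=\frac p2+\frac{p^2}{2a}.\tag{1}$$

Take $T$ to be the number of the failing call of an adversary with $p>0$. Plays without a failure contain at least one call. Hence

$$\frac{\mathbb E[\text{calls}]}p\ \ge\ \frac1p-\frac12+\frac p{2a}\ \ge\ \sqrt{2/a}-\frac12 .$$

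Now let the library be terminating. Take an adversary that causes a failure with probability $q>0$ and makes $\ell$ calls on average. Repeat it on fresh instances until a failure occurs. The total number $T$ of calls has mean $\ell/q$ by Wald's identity, and $\Pr[T\le t]\le ta^*$. Applying (1) with $p=1$ and $a^*$ in place of $a$ gives $\ell/q\ge(1+a^*)/(2a^*)$.

The examples attaining the bounds are in §4.2. ∎

### 3.3 Memory

Fix a deterministic interface and integers $k\le n$ with $n\geq1$. Call two input sequences of length $k$ *equivalent* if every continuation of length at most $n-k$ has the same legal answers after both. Let $N_{k,n}$ be the number of classes. A deterministic implementation for $n$ calls that is told the call number needs exactly $N_{k,n}$ states after $k$ calls.

**Theorem 4 (Memory).** *Let $L$ be a terminating library for a deterministic interface, possibly using arrays and tapes. Suppose its specification is provable at a constant price $\varepsilon<1/(2n)$. Then $L$ can reach at least $N_{k,n}$ states $(d,\sigma)$ in $k$ calls, no two of which answer every continuation with the same distribution.*

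*Proof.* By Theorem 1, $W(s_0)=0$. Suppose $s$ is reachable and $W(s)\le j\varepsilon$ with $j<k$. Since $W=BW$, every call from $s$ has $\mathrm{val}_W\le(j+1)\varepsilon<1$. By termination, this value is an average of the number $1$, for failures, and the numbers $W(s')$, for successors $s'$. So some successor of positive probability has $W(s')\le(j+1)\varepsilon$.

Thus each input sequence $u$ of length $k$ can lead to a position $s_u$ with $W(s_u)\le k\varepsilon$. From $s_u$, a fixed continuation of length at most $n-k$ fails with probability at most $W(s_u)+(n-k)\varepsilon<1/2$. With probability above $1/2$, it therefore receives the answers that are legal after $u$. If the states of $s_u$ and $s_{u'}$ give the same answer distributions, then $u$ and $u'$ are equivalent. ∎

## 4 Case Studies

### 4.1 Collision-Free Hash Functions

The hash functions of [1, §§4.2–4.3] sample a value for each fresh key and remember it. A history is legal if it agrees with an injective map. With $i$ keys stored and a range of size $v_i$, a fresh key collides with probability $q_i=i/v_i$. Repeated keys never fail.

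A run can be generated from two independent sources: a sequence of distinct hash values, and the number $T$ of the first colliding fresh key. Conditioned on the first source, a white-box adversary follows a fixed sequence containing some number $n$ of fresh keys. Writing $S_i=\Pr[T>i]$, we obtain

$$\kappa_w=\sup_n\frac{\Pr[T\le n]}{\mathbb E[\min(T,n)]}=\sup_n\frac{\sum_{i<n}S_iq_i}{\sum_{i<n}S_i}.$$

For a fixed range of size $V$, the $q_i$ increase. The least price is therefore exactly $1/\mathbb E[T]\sim\sqrt{2/(\pi V)}$. This specification needs no bound on the number of queries.

The resizing hash has $v_i=V_0$ for $i<R_0$, and $v_i=2^jV_0$ on the block $2^{j-1}R_0\le i<2^jR_0$. It is verified in [1] at price $3R_0/(4V_0)$. On the $j$th block, $V_0q_i$ has mean $3R_0/4-2^{-j-1}$. For fixed $R_0$ and $i$, we have $S_i\to1$ as $V_0\to\infty$. Taking $n=2^jR_0$ with $j$ large gives $\liminf_{V_0\to\infty} V_0\kappa_w\ge3R_0/4$. The constant $3/4$ in [1] is thus optimal.

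### 4.2 A Lazy and an Eager Generator

Consider a generator of identifiers, whose answers must be distinct and nonzero. It uses a uniformly random permutation $g$ of $\{0,\dots,V-1\}$, and its $t$th call returns $g^t(0)$. It fails at call $T$, the length of the cycle through $0$. This length is uniform on $\{1,\dots,V\}$.

The *lazy* version draws each answer uniformly from the values not yet returned. As in §4.1, we can generate the successful answers independently of $T$. Conditioning on them fixes how many calls an adversary intends to make to each instance, so a union bound gives $a_w^*=1/V$. Calling until failure gives

$$\kappa_w\ge\frac2{V+1}=\frac{2a_w^*}{1+a_w^*}.$$

The *eager* version samples all of $g$ in the first call. Its rate is still $a_w=1/V$. Let $V=k^2/2$ with $k$ even. An adversary can read $g$ after one call and continue until failure exactly when $T\le k$. This gives

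$$\kappa_w\ge\frac{k/V}{1+k(k-1)/(2V)}=\frac1{k-1/2}=\frac1{\sqrt{2/a_w}-1/2}.$$

By the upper bounds of Theorem 3, both inequalities are equalities. For $V=2^{127}$ the prices are about $2^{-126}$ and $2^{-64}$.

### 4.3 Fingerprints

Fix $m\ge2$ and a prime $p$. The interface maintains a vector $z\in\mathbb F_p^m$, initially zero. Each input encodes a pair $(j,v)$ with $0\le j<m$. The call adds $v$ to $z_j$ and must report whether $z=0$.

The standard fingerprint samples $r\in\mathbb F_p$ once and stores only $r$ and $\sum_jz_jr^j$. It reports zero when this sum vanishes. A fixed sequence of $n$ calls produces at most $n$ nonzero polynomials of degree below $m$. So at most $n(m-1)$ values of $r$ cause a failure, and $a_b\le(m-1)/p$.

A white-box adversary calls $(1,1)$, reads $r$, and calls $(0,-r)$. It causes a failure with certainty. Hence no constant price below $1/2$ is provable, however large $p$ is.

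No other compact implementation helps. Any vector can be produced in $m$ calls, and any two vectors can be distinguished in $m$ more, so $N_{m,2m}=p^m$. By Theorem 4, every terminating library provable at a price below $1/(4m)$ has at least $p^m$ states. The fingerprint has at most $p^2+1$.

## 5 Linking Clients with Private State

A client that respects the abstraction cannot read the seed $r$. We now determine what such clients may assume. We make the state private by wrapping the library:

$$\mathsf{seal}\ L\ \triangleq\ \lambda\_.\ \mathsf{let}\ \ell=\mathsf{ref}\ ()\ \mathsf{in}\ \lambda x.\ \mathsf{let}\ (y,d)=L\ (!\ell)\ (x+0)\ \mathsf{in}\ \ell\leftarrow d;\ y+0 .$$

Each application of $\mathsf{seal}\ L$ creates an instance. The additions ensure that only integers cross the boundary.

A *client* is a closed program $C$ with a postcondition $\varphi\subseteq\mathbb Z$. It can be correct for a specification in two senses.

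- $C$ is *$(c,\delta)$-verified* if $\{↯(\delta)\}\ C\,(\mathsf{seal}\ M)\ \{\varphi\}$ is provable for every library $M$ such that $\mathrm{Spec}(M,c)$ is provable.
- $C$ is *$(c,\delta)$-derivable* if this triple follows from $\mathrm{Spec}(M,c)$, with $M$ and $\mathit{Rep}$ abstract, by the rules of Iris and the partial-correctness rules of [1]. The derivation may not unfold the definition of triples or credits.

Ordinary modular proofs give derivable clients, and derivable clients are verified.

### 5.1 Behaviours

A *behaviour* is a pair $(\mu,f)$ of nonnegative functions, with $\mu$ defined on legal histories, such that $\mu([\,])=1$ and

$$f(h,x)+\sum_y\mu(h\cdot(x,y))\le\mu(h).$$

For a library, $\mu(h)$ is the probability of giving the answers of $h$ on the inputs of $h$. The number $f(h,x)$ is the probability of doing so and then failing on $x$.

Identify a black-box adversary $A$ with the set of pairs $(h,x)$ such that $h$ is consistent with $A$ and $A$ calls $x$ after $h$. Its gain depends only on the behaviour, and equals

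$$\sum_{(h,x)\in A}\big(f(h,x)-c(h,x)\mu(h)\big).\tag{2}$$

**Lemma 5 (Sealing).** *For each client $C$ there is a countable sum $\mathrm{err}_C(\mu,f)$ of monomials, each with a nonnegative coefficient and at most one factor $f(h,x)$, with the following property. If $L$ has behaviour $(\mu,f)$, then $C\,(\mathsf{seal}\ L)$ goes wrong with probability at most $\mathrm{err}_C(\mu,f)$. Equality holds if $L$ fails only by getting stuck.*

*Proof.* The cells of an instance are reachable only through its closure, and only integers cross the boundary. Up to renaming, the client's steps thus depend only on its own samples and the answers it receives. An instance's steps depend only on its own samples and inputs.

Consider the finite runs that end when the program first goes wrong or a call first fails. Group them by the client's samples and the successful answers. The probability of a group is the probability of those samples times one factor $\mu(h_i)$ for each instance. If instance $j$ fails on $x$, its factor is $f(h_j,x)$ instead. Let $\mathrm{err}_C$ be the sum over all groups. ∎

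**Lemma 6 (Simulation).** *If (2) is nonpositive for every $A$, then $\mathrm{err}_C(\mu,f)\le\delta$ for every $(c,\delta)$-verified client $C$.*

*Proof.* Fix finitely many monomials of $\mathrm{err}_C$ that are nonzero at $(\mu,f)$, and fix $\theta\in(0,1)$. Let $H$ consist of $[\,]$ and all prefixes of the histories in these monomials, so that $\mu>0$ on $H$. Let $X$ be the set of inputs occurring in them, and let $n$ bound the lengths in $H$.

Define a library $M$ by a finite table. Its handle encodes the current history. On $(h,x)\in H\times X$ it draws one sample and

- answers $y$, for each $h\cdot(x,y)\in H$, with a rational probability between $\theta$ and $1$ times $\mu(h\cdot(x,y))/\mu(h)$;
- gets stuck with a rational probability between $\theta^{n+1}$ and $\theta^n$ times $f(h,x)/\mu(h)$;
- diverges otherwise.

It diverges on all other calls.

Let $(\mu',f')$ be the behaviour of $M$. On $H\times X$ we have $\mu'\ge\theta^n\mu$ and $f'\le\theta^nf$, and hence $f'-c\mu'\le\theta^n(f-c\mu)$. Elsewhere $f'=0$. The gain of $A$ against $M$ is therefore at most $\theta^n$ times the sum (2) for $A\cap(H\times X)$. This set is empty or an adversary, so the gain is nonpositive.

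The positions of $M$ are determined by histories, so white-box adversaries do no better. By Theorem 1, $\mathrm{Spec}(M,c)$ is provable. Lemmas 2 and 5 give $\mathrm{err}_C(\mu',f')\le\delta$. As $\theta\to1$, the chosen monomials converge to their values at $(\mu,f)$. Every finite partial sum of $\mathrm{err}_C(\mu,f)$ is thus at most $\delta$. ∎

### 5.2 The Linking Theorem

For a converse, we turn an adversary's gain into a client's error.

**Lemma 7 (Test clients).** *Let $A$ be a finite black-box adversary and $Z$ a finite set of illegal histories. Let $c'\ge c$ be rational on $A$. Let $P$ be the largest total $c'$-price of a play, and put $\lambda=1/(1+P)$. There is a $(c,1-\lambda)$-verified client that goes wrong, with any terminating library, with probability*

$$1-\lambda+\lambda\,(\gamma-\eta).$$

*Here $\gamma$ is the gain of $A$ at price $c'$, and $\eta$ is the probability that its play produces an illegal history outside $Z$.*

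*Proof.* Let $K$ be a common denominator of the prices. The client draws $u$ uniformly from the multiples of $1/K$ in $(0,1+P]$ and follows $A$ on one instance.

- It accepts just before any call that would bring the total price to $u$ or more.
- It rejects if the history is in $Z$.
- If $A$ has no further move and the total price is $Q$, it accepts exactly when $u\le Q+1$.

The postcondition is acceptance.

Condition on a full play of $A$, of total price $Q$. The client completes this play exactly when $u>Q$. If the play makes the sealed library get stuck or ends in $Z$, the client goes wrong with probability $1-\lambda Q$. If the play diverges, the probability is $0$. In all other cases it is $1-\lambda(Q+1)$, which is nonnegative.

Averaging gives the formula for terminating libraries, and the upper bound $1-\lambda+\lambda\gamma$ for all libraries. If $\mathrm{Spec}(M,c)$ is provable, then $\gamma\le0$ for $M$ by Theorem 1. Lemma 2 then supplies the triple. ∎

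**Theorem 8 (Linking).** *Suppose no black-box adversary has positive gain against $L$ at price $c$. Then, for every $(c,\delta)$-verified client $C$, the program $C\,(\mathsf{seal}\ L)$ goes wrong with probability at most $\delta$. For terminating $L$, the converse holds.*

*Proof.* The first claim follows from Lemmas 5 and 6.

Conversely, suppose some adversary has positive gain. Then (2) converges absolutely, so a finite truncation $A$ also has positive gain. Choose a rational $c'\ge c$ close enough to $c$ that $\gamma>0$, and choose $Z$ large enough that $\eta<\gamma$. The client of Lemma 7 exceeds its verified bound. ∎

A terminating library can thus be *proved* correct exactly at constant prices of at least $\kappa_w$. It can be *used* by all verified clients exactly at constant prices of at least $\kappa_b$. By Theorem 3, the second threshold lies between $a_b^*$ and $2a_b^*$.

### 5.3 The Sequence Rule

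For a deterministic interface, we identify legal histories with their input sequences $u$ and write $c(u)$ for the total price. Let $\mathsf{run}_u$ be the closed program that feeds $u$ to $L$. It returns $0$ at the first wrong answer and $1$ if there is none.

**Theorem 9 (Sequence rule).** *Let the interface be deterministic, and suppose that*

$$\vdash\{↯(c(u))\}\ \mathsf{run}_u\ \{v.\ v=1\}\qquad\text{for every input sequence } u.\tag{3}$$

*Then $C\,(\mathsf{seal}\ L)$ goes wrong with probability at most*

1. *$\delta$, if $C$ is $(c,\delta)$-derivable;*
2. *$3\delta/2$, if $C$ is $(c,\delta)$-verified;*
3. *$\delta$, if $C$ is $(2c,\delta)$-verified.*

*Conversely, conclusion 1 for all clients implies the premise (3). The constants $3/2$ and $2$ cannot be lowered.*

*Proof.* Let $F(u)$ be the probability that $L$ fails on $u$. By Lemma 2, the premise says that $F(u)\le c(u)$. The behaviour of $L$ satisfies $\mu(u)\le1-F(u)$ and $f(u,x)=F(ux)-F(u)$.

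Part 1 is proved in §6.4. For its converse, the client that checks $u$ on one sealed instance is $(c,c(u))$-derivable and goes wrong with probability $F(u)$.

For parts 2 and 3, let $\theta\in(0,1]$ and consider the behaviour $\mu_\theta=1-\theta F$, $f_\theta=\theta f$. Since $\mu_\theta\ge\mu$, Lemma 5 gives

$$\mathrm{err}_C(\mu_\theta,f_\theta)\ge\theta\,\mathrm{err}_C(\mu,f).$$

A black-box adversary is now a single sequence, say of length $n$. Write $F_t\le c_t$ for the values of $F$ and $c$ on its prefixes, and put $p=F_n$. Against $(\mu_\theta,f_\theta)$ it causes a failure with probability $\theta p$. Its expected total price is

$$\sum_{t=1}^n\theta(F_t-F_{t-1})\,c_t+(1-\theta p)\,c_n\ \ge\ \frac{\theta p^2}2+(1-\theta p)\,p\ \ge\ \Big(1-\frac\theta2\Big)p .$$

The gain is therefore nonpositive at price $c$ when $\theta=2/3$, and at price $2c$ when $\theta=1$. Lemma 6 gives both parts.

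For sharpness, let $0$ be the only legal answer. Let $L$ answer $0$ until it gets stuck at a call uniform on $\{1,\dots,V\}$. The premise holds with $c=1/V$. Apply Lemma 7 to the adversary making $V$ calls, at price $\alpha/V$ with $\alpha>0$ rational. The verified bound is $\alpha/(1+\alpha)$, and $\gamma=1-\alpha(V+1)/(2V)$. The ratio of the true error to the verified bound is

$$\frac1\alpha+\frac{V-1}{2V}.$$

This tends to $3/2$ for $\alpha=1$. For every $\alpha<2$ it exceeds $1$ when $V$ is large. ∎

*Example.* Return to the fingerprint of §4.3. In the premise (3), the sequence $u$ is known before $r$ is sampled. One use of HT-RAND-EXP excludes the at most $|u|(m-1)$ bad seeds, and the rest of the program is deterministic. Client derivations may therefore use the specification at price $(m-1)/p$, although it is unprovable at every price below $1/2$.

## 6 Semantic Model and Soundness

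### 6.1 The Model

We recall the definition from [1, Appendix A]. Write $S(\sigma)$ for the state interpretation and $\bullet b$ for the authoritative error budget. Credits are the fragments of an authoritative algebra of nonnegative reals under addition, whose valid elements are those below $1$. In particular,

$$\bullet b\ \vdash\ \Rrightarrow\big(\bullet(b+c)*↯(c)\big)\qquad\text{if } b+c<1.\tag{4}$$

The weakest precondition of a value is its postcondition under an update. For a non-value $e$,

$$\mathsf{wp}\ e\ \{\Phi\}=\forall\sigma,b.\ S(\sigma)*\bullet b\ \mathrel{-\!\!*}\ \Rrightarrow^{\top,\emptyset}\mathsf{glm}((e,\sigma),b,Z),$$

$$Z((e',\sigma'),b')=\triangleright\Rrightarrow^{\emptyset,\top}\big(S(\sigma')*\bullet b'*\mathsf{wp}\ e'\ \{\Phi\}\big).$$

The modality $\mathsf{glm}(\rho,b,Z)$ is inductive. To establish it, one chooses a distribution $D$: either a program step from the reducible configuration $\rho$, or a presampling step. One also chooses a pure predicate $Q$ and a bounded function $\mathcal E\ge0$ such that

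$$\Pr\nolimits_D[\neg Q]+\mathbb E_D[\mathcal E]\le b.\tag{5}$$

For each $\rho'$ satisfying $Q$ with $\mathcal E(\rho')<1$, one then proves $Z(\rho',\mathcal E(\rho'))$ after a program step, or $\mathsf{glm}(\rho',\mathcal E(\rho'),Z)$ after presampling.

For a pure statement $\psi$, put $[\psi]_n^E\triangleq\ \Rrightarrow^{E,\emptyset}\triangleright^{2n}\ulcorner\psi\urcorner$. This assertion is monotone in $\psi$ and $n$ and absorbs preceding updates. We use three standard consequences of the laws for plain propositions, for the update modality of [7]:

- **(P1)** $\forall i.\,[\psi_i]_n^E\ \vdash\ [\forall i.\,\psi_i]_n^E$.
- **(P2)** $\triangleright[\psi]_n^\emptyset\ \vdash\ [\psi]_{n+1}^\emptyset$.
- **(P3)** If $[\psi]_n^\top$ follows from freshly allocated ghost state, then $\psi$ is true.

### 6.2 From Proofs to Adversaries

We prove the "only if" direction of Theorem 1, in the full language. The idea is to create the credits for each call by (4), after the adversary has chosen its input.

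*Truncations.* Let $W_0=R_0=0$ and

$$W_{n+1}(h,d,\sigma)=\max\Big(0,\ \sup_x\big[R_n(h,x,(L\,d\,x,\sigma))-c(h,x)\big]\Big),$$

$$R_{n+1}(h,x,(e,\sigma))=\begin{cases}W_n(h\cdot(x,y),d',\sigma)&\text{if } e=(y,d')\text{ is a value and } h\cdot(x,y)\text{ is legal},\\ 1&\text{if } e\text{ is another value or }(e,\sigma)\text{ is stuck},\\ \mathbb E_{\rho\sim\mathsf{step}(e,\sigma)}[R_n(h,x,\rho)]&\text{otherwise.}\end{cases}$$

These functions take values in $[0,1]$ and increase with $n$. Their limits satisfy the same equations. Unrolling the second equation gives $R_\infty\ge\mathrm{val}_{W_\infty}$. Hence $W_\infty\ge BW_\infty$, and so $W_\infty\ge W$.

*Presampling.* Presampling onto an allocated tape does not decrease $W_n$ or $R_n$ in expectation. We show this by induction on $n$.

For $W_{n+1}$, a supremum of averages is at most the average of the suprema. For $R_{n+1}$, the value case is the induction hypothesis, and stuckness does not depend on tape contents. If the next step would consume the presampled number, then presampling followed by that step has the same distribution as the step alone. Otherwise presampling commutes with the step, and the induction hypothesis applies.

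*The main induction.* Assume that $\mathrm{Spec}(L,c)$ is provable. We prove by induction on $n$, for all values of the other parameters, that

$$\mathit{Rep}\ h\ d*S(\sigma)*\bullet b\ \vdash\ [W_n(h,d,\sigma)\le b]_n^\top,\tag{6}$$

$$\mathsf{wp}\ e\ \{\Phi_{h,x}\}*S(\sigma)*\bullet b\ \vdash\ [R_n(h,x,(e,\sigma))\le b]_n^\top.\tag{7}$$

Both are trivial for $n=0$.

For (6) at $n+1$, (P1) lets us fix $x$. We must show $R_n(h,x,(L\,d\,x,\sigma))\le b+c(h,x)$. This is trivial if the right side is at least $1$. Otherwise, create $↯(c(h,x))$ by (4), apply the specification, and use (7) at $n$.

For (7) at $n+1$, suppose first that $e$ is a value. The postcondition supplies a legal answer and $\mathit{Rep}$, so (6) at $n$ applies. If $e$ is not a value, unfold the weakest precondition. It remains to show, for all $\sigma$ and $b$, that

$$\mathsf{glm}((e,\sigma),b,Z)\ \vdash\ [R_{n+1}(h,x,(e,\sigma))\le b]_{n+1}^\emptyset .$$

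We use induction on $\mathsf{glm}$.

- *Program step.* By (7) at $n$ and (P2), $Z(\rho',\mathcal E(\rho'))$ entails $[R_n(h,x,\rho')\le\mathcal E(\rho')]_{n+1}^\emptyset$. The inequality is trivial when $\mathcal E(\rho')\ge1$. By (P1), we obtain it for all $\rho'$ satisfying $Q$ at once. Since $R_n\le1$, inequality (5) gives $R_{n+1}=\mathbb E_D[R_n]\le b$.
- *Presampling step.* The inner induction hypothesis, (P1) and (5) give $\mathbb E_D[R_{n+1}]\le b$ in the same way. The presampling property then gives $R_{n+1}\le b$.

Finally, allocate $S(\emptyset)$ and $\bullet0$, and obtain $\mathit{Rep}\ [\,]\ ()$. By (6) and (P3), $W_n(s_0)=0$ for every $n$. Hence $W(s_0)=0$. ∎

### 6.3 From Adversaries to Proofs

We prove the "if" direction of Theorem 1. Say that $\sigma$ *covers* $e$ if every location occurring in $e$ or stored in $\sigma$ lies in the domain of $\sigma$. Let $\mathsf{own}(\sigma)$ be the separating conjunction of the points-to assertions for $\sigma$. Define

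$$\mathit{Rep}\ h\ d\ \triangleq\ \exists\sigma\text{ covering } d.\ \ \mathsf{own}(\sigma)*↯(W(h,d,\sigma)).$$

Since $W(s_0)=0$, the initial predicate holds. Put $R=\mathrm{val}_W$. We prove by Löb induction that, for all $e$ and all $\sigma$ covering $e$,

$$\mathsf{own}(\sigma)*↯(R(h,x,(e,\sigma)))\ \vdash\ \mathsf{wp}\ e\ \{\Phi_{h,x}\}.$$

If $e$ is a legal result, then $R$ equals $W$ at the new position, and the postcondition holds. If $e$ is another value or is stuck, we own $↯(1)$. In the remaining cases $e$ takes a step, which makes the induction hypothesis available.

- A pure step, load or store preserves $R$. We own any cell that it accesses.
- An allocation returns some location outside the domain of $\sigma$, because points-to assertions are exclusive. Since $\sigma$ covers $e$, all such choices differ by a renaming. So $R$ is again preserved.
- At $\mathsf{rand}\ N$, the value of $R$ is the mean of its values at the successors, and HT-RAND-EXP applies.

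Each step preserves covering. Finally, $W=BW$ gives $R(h,x,(L\,d\,x,\sigma))\le W(h,d,\sigma)+c(h,x)$, so the precondition of the specification contains enough credit. ∎

*Proof of Lemma 2.* Replace $\Phi_{h,x}$ by $\varphi$. In $R$ and $R_{n+1}$, score a returned value $0$ if it lies in $\varphi$ and $1$ otherwise. Then $R=\lim_n R_n$ is the probability of going wrong. The Löb induction above gives one direction. The induction for (7), started from $\bullet\delta*↯(\delta)$, gives the other. The case $\delta\ge1$ is trivial. ∎

This last use of (7) needs neither (6) nor (4). It uses no property of $\bullet b$ except the initial allocation.

### 6.4 Survival Receipts

It remains to prove part 1 of Theorem 9. By the sharpness of part 2, we cannot do so by instantiating the client's proof in the standard model. There, a library pays for the probability of failing *given* survival so far, while the premise (3) bounds only unconditional probabilities. We build a model that records the difference.

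Add a second copy of the credit algebra, with authoritative element $\bullet's$. Write $\mathsf{rcpt}(r)$ for its fragments, which we call *survival receipts*. In the definition of $\mathsf{wp}$, replace $\bullet b$ by

$$I(b)\ \triangleq\ \exists z,s.\ \bullet z*\bullet's*\ulcorner z\le b\,(1-s)\urcorner .$$

Here $s<1$ is the probability mass already paid for and excluded. Conditional on survival, the $z$ outstanding credits are worth $z/(1-s)$.

*The rules of Eris remain sound.* The laws for splitting, joining and discarding credits, and $↯(1)\vdash\mathsf{False}$, concern only fragments and are unchanged. Rules that do not mention credits pass the budget assertion along without inspecting it.

For HT-RAND-EXP and PRESAMPLE-EXP, owning $↯(\varepsilon)$ gives $\varepsilon\le z$. Assign outcome $i$ the budget

$$b_i=\frac{z-\varepsilon+\mathcal E(i)}{1-s}.$$

The mean is $z/(1-s)\le b$, as (5) requires. Outcomes with $b_i\ge1$ need no proof. For the others the numerator is below $1$, so we can update the credits to obtain $I(b_i)*↯(\mathcal E(i))$. The remaining credit rules of [1] are derived from these.

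We can allocate $I(\delta)*↯(\delta)$ with $s=0$. So the "only if" direction of Lemma 2 also holds in this model.

*A new rule.* Let $Y\subseteq\{0,\dots,N\}$ and $r<1$ satisfy $|Y|/(N+1)\le q/(1-r)$. The model validates

$$\{↯(q)*\mathsf{rcpt}(r)\}\ \ \mathsf{rand}\ N\ \ \{i.\ i\notin Y*\mathsf{rcpt}(r+q)\}.\tag{8}$$

Indeed, the precondition gives $q\le z$ and $r\le s$. If $z\ge1-s$, then $b\ge1$, and we assign budget $1$ to every outcome.

Otherwise $s+q<1$. Assign budget $1$ to the outcomes in $Y$, and $b'=(z-q)/(1-s-q)<1$ to the others. The probability of $Y$ is at most $q/(1-s)$, so the mean budget is at most

$$\frac q{1-s}+\frac{1-s-q}{1-s}\,b'=\frac z{1-s}\le b.$$

Outside $Y$, update $z$ to $z-q$ and $s$ to $s+q$. This yields $I(b')*\mathsf{rcpt}(r+q)$, proving (8).

*Proof of Theorem 9, part 1.* Fix $\theta\in(0,1)$ and finitely many monomials of $\mathrm{err}_C$. Let $H$ be a finite, nonempty, prefix-closed set containing $u$ for each of their factors $\mu(u)$, and $ux$ for each factor $f(u,x)$.

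For $ux\in H$, choose a rational $q(ux)$ between $\theta f(u,x)$ and $f(u,x)$. Let $G(u)$ be the sum of $q$ over the nonempty prefixes of $u$. Then $G(u)\le F(u)\le c(u)$.

Define a table library $M$ whose handle encodes $u$. If $ux\in H$ and $G(u)<1$, it draws one sample, gets stuck with probability $q(ux)/(1-G(u))$, and otherwise gives the legal answer. On all other calls it diverges. On $H$, its behaviour is $\mu'=1-G\ge\mu$ and $f'(u,x)=q(ux)\ge\theta f(u,x)$.

In the receipt model, $M$ satisfies its specification at price $c$ with

$$\mathit{Rep}\ u\ d\ \triangleq\ \ulcorner u\in H\text{ and } d\text{ encodes }u\urcorner*↯(c(u)-G(u))*\mathsf{rcpt}(G(u)).$$

Initially both resources are zero. After receiving the price of a call with $ux\in H$, we own $↯(q(ux))*↯(c(ux)-G(ux))$. Rule (8) excludes the stuck outcomes and restores the predicate. Diverging calls satisfy the triple by partial correctness.

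The client's derivation is valid in the receipt model. Lemma 2 for this model and Lemma 5 give $\mathrm{err}_C(\mu',f')\le\delta$. Each monomial has at most one factor $f$, so the chosen monomials sum to at most $\delta/\theta$ at $(\mu,f)$. Let $\theta\to1$ and exhaust the monomials. This gives $\mathrm{err}_C(\mu,f)\le\delta$, and Lemma 5 completes the proof. ∎

## 7 Related Work

*Completeness of Iris-based logics.* Hostert et al. [5] give a general approach to completeness for closed programs. Completeness of Eris for closed programs is due to Liu, as reported in [8, §2.2]. Lemma 2 combines that result with the adequacy theorem of [1], and we claim no novelty for it. The argument in §6.3 follows the familiar pattern of using the semantics as the invariant.

For libraries, Zhang et al. [14] show that linearizable data structures, after instrumentation with prophecy variables, have logically atomic specifications. They also transport these specifications along contextual refinement. Amortized error specifications behave differently, as §4.2 and §4.3 show.

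*Secrets and error credits.* The closest work is Elton, by Li et al. [8]. They observe that the rules of Eris appear unable to handle a secret sampled before unknown code runs, and they show that the usual prophecy rules would be unsound. They describe replacing the program by an equivalent one, and then develop a logic with delayed sampling. Theorem 1 proves an exact limitation of this kind for library specifications. Lemma 6 constructs replacement programs uniformly, and Theorem 9 lets the library proof know future inputs while using only Eris. Elton covers higher-order interactions that our interfaces exclude.

*White-box adversaries.* Ajtai et al. [2] introduced the white-box streaming model and derived space lower bounds from deterministic communication complexity. Theorem 4 adapts their argument of selecting a good state and taking the majority answer. The new step is that an Eris proof forces white-box robustness. That adaptivity is useless when all answers before a failure are predictable is standard in cryptography; see Maurer [11].

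*Amortization and stopping.* The index has the form of a Gittins index [4], and its interpretation through restarts follows Luby et al. [10]. Square-root losses between strict and expected budgets also arise in expected-time cryptography [6]. Batz et al. [3] develop the potential method for expected running time. The name of our receipts comes from the time receipts of Mével et al. [13], which count steps taken. Lohse et al. [9] give a general algebraic account of resources that are split among random outcomes.

## 8 Conclusions and Future Work

An amortized Eris specification promises more than a bound on every sequence of operations. It promises that failures remain expensive for an adversary who reads the memory and abandons unpromising runs. This can cost a factor of two, a square root, or the whole benefit of a secret seed. For deterministic interfaces, clients that use the proof rules never depend on the stronger promise, and the ordinary bound is exactly what they need.

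Three extensions remain open. The first is to interfaces with callbacks and to concurrent libraries. The second is the exact price for derivable clients when several answers are legal, for which Theorem 8 gives only an upper bound. The third is to mechanize the sequence rule, so that data structures with private seeds can be linked with machine-checked client proofs.
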